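# On the Identifiability of Sparse ICA without Assuming Triangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian sources, independent component analysis (ICA) sees the mixing matrix $A$ only through the covariance $AA^\top$. Ng, Zheng, Dong and Zhang showed that sparsity recovers $A$ under a condition called structural variability, provided that both $A$ and all competing matrices can be permuted to triangular form. We remove both restrictions and obtain an exact characterization. A generic mixing matrix of full column rank is the unique sparsest factor of its covariance if and only if it has structural variability and would be identifiable were its support known. The competitors may have any support and any number of sources. We also show that identifiability with known support is equivalent to a linear-algebraic peeling condition. The whole criterion can therefore be decided in randomized polynomial time. It holds for almost all supports defined by oriented graphs, of which a vanishing fraction are triangular.

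## 1 Introduction

ICA seeks the matrix that mixes independent sources into observed variables. Classical identifiability theory allows at most one Gaussian source [6], since rotating several Gaussian sources does not change their law. A rotation does, however, tend to destroy the zeros of the mixing matrix. This suggests choosing the sparsest matrix that reproduces the covariance, an approach studied for random supports in [1] and for structured supports in [17].

The closest earlier result is due to Ng et al. [15]. They proved that structural variability, meaning that any two column supports differ in at least two places, is necessary for this approach to succeed. Their main theorem proves sufficiency under faithfulness and two further restrictions. The true matrix must be triangular up to row and column permutations, and the minimization must run over such matrices only. Their necessary and sufficient conditions thus concern different optimization problems. For Gaussian causal models with cycles or confounding, related work identifies a class of graphs with the same covariance variety or with overlapping covariance sets [4, 9, 12]. It does not determine when the parameters are unique.

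We characterize generic identifiability for every support of full column rank, with no constraint on the competitors (Theorem 1). Under structural variability, nothing is lost by not knowing the support. The theorem of [15] follows, under its own hypotheses and with the constraint deleted (Corollary 1). We also give a graphical criterion that allows cycles (Theorem 2), an efficient test for arbitrary supports (Theorem 3), and a consistency result for the unconstrained penalized likelihood (Corollary 3).

## 2 Problem Setting

Let $x=As$, where the sources $s_1,\dots,s_n$ are independent and standardized, and $A=[a_1|\cdots|a_n]\in\mathbb R^{m\times n}$ has rank $n$. The covariance is $\Sigma=AA^\top$. A *factor* of $\Sigma$ is a real matrix $B$, with any number of columns and none of them zero, such that $BB^\top=\Sigma$. We write $B\sim A$ if $B$ is a signed column permutation of $A$.

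**Definition 1 (Identifiability).** The matrix $A$ is *identifiable by sparsity* if every factor $B$ with $\|B\|_0\le\|A\|_0$ satisfies $B\sim A$. It is *identifiable given its support* if every $m\times n$ factor that vanishes wherever $A$ does equals $A$ up to column signs.

We call $A$ *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. This holds with probability one when they have a joint density.

**Notations.** The number of nonzero entries of $B$ is $\|B\|_0$. Put $S_j=\operatorname{supp}(a_j)$ and $\xi=(S_1,\dots,S_n)$. Let $W_j\subseteq\mathbb R^m$ be the space of vectors supported in $S_j$, and let $L$ be the space of matrices whose $j$-th column lies in $W_j$ for every $j$. For vectors, we write $v^2=vv^\top$ and $v\circ w=vw^\top+wv^\top$.

## 3 Identifiability Result without Assuming Triangularity

We study the problem
$$\min_B\ \|B\|_0\quad\text{subject to}\quad B\text{ is a factor of }\Sigma. \tag{1}$$
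Identifiability by sparsity says that its solutions are exactly the matrices $B\sim A$. Section 3.1 introduces the spaces in which the criterion is expressed, and Section 3.2 states the main result. Sections 3.3 and 3.4 relate it to earlier conditions and to causal discovery. The proofs are in the appendices.

### 3.1 Contact Spaces Arising from Second-Order Statistics

**Definition 2 (Tangent and Contact Spaces).** Let
$$T=\sum_{j=1}^n a_j\circ W_j,\qquad K_j=\{v\in W_j:\ v\circ W_j\subseteq T\}.$$

The space $T$ consists of the first-order changes of $\Sigma$ that the support allows. The space $K_j$ consists of the directions in which column $j$ can move without changing $T$ to first order, and it always contains $a_j$. These spaces are analogues of the shared stress kernel in rigidity theory [10] and of contact loci in the theory of secant varieties [5].

**Example 1 (Cycle).** Let $m=n\ge3$ and $S_j=\{j,j+1\}$, with indices modulo $n$. Then $T$ lies in the $2n$-dimensional space $\sum_j W_j\circ W_j$. The map $X\mapsto AX^\top+XA^\top$ on $L$ has rank $2n$ at $A=I$, hence also at generic $A$. So $T$ is this whole space, and $K_j=W_j$ for every $j$.

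### 3.2 Identifiability Result for Arbitrary Supports

The criterion has two parts. The first is taken from [15].

**Assumption 1 (Structural Variability).** $|S_j\,\triangle\, S_k|\ge2$ whenever $j\ne k$.

The second says that the contact spaces determine the columns one after another.

**Assumption 2 (Peeling).** The columns can be ordered so that $K_j\cap\operatorname{span}(a_{j+1},\dots,a_n)=\{0\}$ for every $j$.

Peeling is exactly what is needed when the support is known.

**Proposition 1 (Known Support).** *A generic matrix $A$ of full column rank is identifiable given its support if and only if it satisfies Assumption 2.*

Our main result shows that structural variability is the only further requirement when the support is unknown.

**Theorem 1 (Characterization of Identifiability).** *For a generic matrix $A$ of full column rank, the following are equivalent.*

*(a) $A$ is identifiable by sparsity.*

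*(b) $A$ satisfies Assumption 1 and is identifiable given its support.*

*(c) $A$ satisfies Assumptions 1 and 2.*

Neither assumption can be dropped. A full triangular support with $n\ge2$ satisfies Assumption 2, by uniqueness of the Cholesky factor, but violates Assumption 1. The cycle in Example 1 satisfies Assumption 1 but violates Assumption 2. This agrees with the known fact that its parametrization is generically two-to-one [8].

The main implication is from (c) to (a). Its proof uses a polynomial $F$ that depends on $\Sigma$ but not on the choice of a sparsest factor. Geometrically, $F$ is the focal polynomial of a fiber of the Gauss map, a classical object [2]. If $b$ is a column of any sparsest factor, then $F(\Sigma-sb^2)$ is a power of $1-s$. We show that if $b$ mixes two or more columns of $A$, structural variability forces this polynomial to have another zero.

### 3.3 Related Identifiability Conditions

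Call a square matrix *triangularizable* if separate row and column permutations make it lower triangular. In place of genericity, Ng et al. assume *faithfulness*: if $\Sigma$ has a factor with support $\eta$, then every polynomial equality constraint that $\eta$ imposes on covariances is also imposed by $\xi$. Theorem 1 strengthens their result under this hypothesis too.

**Corollary 1 (Unconstrained Search).** *Let $A$ be nonsingular, triangularizable and faithful, and let it satisfy Assumption 1. Then every solution $B$ of Problem (1) satisfies $B\sim A$.*

Theorem 1 of [15] reaches this conclusion when the minimization is restricted to square triangularizable matrices.

For known supports, the idea of determining columns successively is due to the literature on factor analysis and structural vector autoregressions [7, 16]. The rank conditions there are sufficient in general, and necessary when exactly $n(n-1)/2$ zeros are prescribed. They involve the spaces $W_j$. Proposition 1 replaces $W_j$ by the smaller space $K_j$, which makes the condition generically necessary and sufficient for any number of zeros. Its necessity proof adapts the mod-two degree argument of Gortler, Healy and Thurston [10]. The equivalence of (a) and (b) parallels the theorem of Gortler, Theran and Thurston on recovering a framework from unlabeled distances [11].

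### 3.4 Connection with Causal Discovery

Let $m=n$ and permute the columns so that the diagonal of $A$ is nonzero. Define a directed graph $G$ with an edge $l\to j$ whenever $l\in S_j\setminus\{j\}$. Then $AA^\top$ is the precision matrix of a linear Gaussian structural equation model on $G$, and $A$ is triangularizable exactly when $G$ is acyclic [15].

A graph is *oriented* if it has no cycle of length two. A *v-structure* is a pair of edges $l\to j\leftarrow i$ with $l$ and $i$ distinct and nonadjacent. An edge $l\to j$ is *covered* if $S_j=S_l\cup\{j\}$.

**Theorem 2 (Graphical Criterion).** *Suppose that $G$ is oriented and that each directed cycle contains an edge belonging to a v-structure. Then a generic $A$ satisfies Assumption 2. It is identifiable by sparsity if and only if $G$ has no covered edge.*

In particular, a directed acyclic graph that is alone in its Markov equivalence class is, for generic parameters, the unique sparsest explanation among all directed graphs. For these graphs, acyclicity of the optimum does not need the triangle assumption used in [14]. Theorem 2 also reaches far beyond acyclic graphs.

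**Corollary 2 (Typical Supports).** *Among the oriented graphs on $n$ labeled vertices, a fraction of at least $1-n^2(8/9)^{n-2}$ give generic matrices that are identifiable by sparsity. A fraction of at most $n!\,(2/3)^{n(n-1)/2}$ give triangularizable matrices.*

**Example 2 (Larger Contact Spaces).** Take the vertices $\mathbb Z_8\cup\{*\}$, with $S_j=\{j,j+1,j+3,*\}$ and $S_*=\{*\}$. Every edge inside $\mathbb Z_8$ lies in a v-structure and no edge is covered, so a generic $A$ is identifiable by sparsity. On the other hand, $a_*\circ a_j\in T$ for every column $a_j$. Hence $a_*\circ\mathbb R^9\subseteq T$, and $a_*$ lies in every $K_j$. So Assumption 2 cannot be replaced in Theorem 1 by the simpler condition that all contact spaces are lines.

## 4 Verification and Estimation with Second-Order Statistics

### 4.1 Verification of the Criterion

Assumption 1 can be read off the support. To test Assumption 2, fix $A_0\in L$, an index $j$ and a set $J\subseteq[n]\setminus\{j\}$. Consider the homogeneous linear system
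$$A_0q\in W_j,\qquad (A_0q)\circ e_i=A_0X_i^\top+X_iA_0^\top\quad(i\in S_j). \tag{2}$$
Here $e_i$ is a standard basis vector of $\mathbb R^m$. The unknowns are a vector $q$ supported in $J$ and matrices $X_i\in L$. Call $j$ *removable against $J$* if (2) has only the zero solution.

**Algorithm 1 (Peeling Test).** Start with $R=[n]$. While some $j\in R$ is removable against $R\setminus\{j\}$, delete it from $R$. Accept if $R$ becomes empty.

**Theorem 3 (Efficient Test).** *Let $A$ be generic of full column rank. If Algorithm 1 accepts some $A_0\in L$, then $A$ satisfies Assumption 2. Conversely, suppose that $A$ satisfies Assumption 2, and draw the free entries of $A_0$ independently and uniformly from $\{1,\dots,r\}$. Then Algorithm 1 accepts with probability at least $1-2m^2n^2/r$.*

Generic identifiability by sparsity thus depends only on the support. It can be decided in randomized polynomial time with no false positives.

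### 4.2 Estimation

The likelihood-based estimator of [15] remains consistent when its triangularity constraint is deleted, and it applies to every identifiable support.

**Corollary 3 (Likelihood-Based Method).** *Let $A$ be square, nonsingular and generic, and let it satisfy Assumptions 1 and 2. Let $\bar\Sigma$ be the empirical covariance of $N$ independent observations with finite fourth moments. Let $\hat A$ minimize*
$$N\log\det(BB^\top)+N\operatorname{tr}\big((BB^\top)^{-1}\bar\Sigma\big)+\|B\|_0\log N$$
*over all nonsingular $B$. Up to signed column permutation, $\hat A\to A$ in probability, and $\hat A$ has the support of $A$ with probability tending to one.*

## 5 Conclusion

Sparsity identifies a generic mixing matrix from its covariance exactly when structural variability and peeling hold. Triangularity is needed neither for the true matrix nor for the search space. Three questions are not settled here: a purely combinatorial form of peeling for all supports, an efficient algorithm for solving Problem (1), and the case in which the true sources outnumber the observed variables.

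## References

[1] N. Abrahamsen and P. Rigollet. Sparse Gaussian ICA. arXiv preprint, 2018.

[2] M. Akivis and V. Goldberg. *Differential Geometry of Varieties with Degenerate Gauss Maps*. Springer, 2004.

[3] C. Améndola, P. Dettling, M. Drton, F. Onori and J. Wu. Structure learning for cyclic linear causal models. *UAI*, 2020.

[4] A. Asiaee, S. Pal, J. O'Quinn and J. P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959, 2026.

[5] L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.*, 2002.

[6] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

[7] C. Cui and G. Xu. Identifiability and inference for generalized latent factor models. arXiv:2508.05866, 2025.

[8] M. Drton, R. Foygel and S. Sullivant. Global identifiability of linear structural equation models. *Ann. Statist.*, 2011.

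[9] A. Ghassami, A. Yang, N. Kiyavash and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.

[10] S. Gortler, A. Healy and D. Thurston. Characterizing generic global rigidity. *Amer. J. Math.*, 2010.

[11] S. Gortler, L. Theran and D. Thurston. Generic unlabeled global rigidity. *Forum Math. Sigma*, 2019.

[12] S. Khorasani, A. Najar, S. Salehkaleybar and N. Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.

[13] S. Lang. *Algebra*, revised third edition. Springer, 2002.

[14] I. Ng, A. Ghassami and K. Zhang. On the role of sparsity and DAG constraints for learning linear DAGs. *NeurIPS*, 2020.

[15] I. Ng, Y. Zheng, X. Dong and K. Zhang. On the identifiability of sparse ICA without assuming non-Gaussianity. *NeurIPS*, 2023. arXiv:2408.10353.

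[16] J. Rubio-Ramírez, D. Waggoner and T. Zha. Structural vector autoregressions: theory of identification and algorithms for inference. *Rev. Econ. Stud.*, 2010.

[17] Y. Zheng, I. Ng and K. Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*, 2022.

# Appendices

Unless stated otherwise, $A$ is generic and has full column rank.

## A Preliminaries on Derivations

Let $\mathbb F$ be the field of real numbers algebraic over $\mathbb Q(A)$. Let $\mathcal D$ be the $\mathbb F$-vector space of derivations of $\mathbb F$, acting entrywise on vectors and matrices. In characteristic zero, a derivation can be prescribed arbitrarily on a transcendence basis and is determined by these values [13, Chapter VIII, §5].

Call a factor of $\Sigma$ *free* if its nonzero entries form a transcendence basis of $\mathbb F$ over $\mathbb Q$. The matrix $A$ is free. Hence the vectors $Da_j\in W_j$ can be prescribed arbitrarily over $\mathbb F$, and they determine $D$. Every derivation preserves each $W_j$.

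All spaces in this appendix are defined over $\mathbb F$, and we work with their $\mathbb F$-points. The resulting inclusions and polynomial identities extend to real points by density. Put
$$\Lambda=\sum_j a_j\circ K_j,\qquad \mathcal N=\{D\in\mathcal D: DT\subseteq T\},\qquad d_j=|S_j|-\dim K_j .$$
The first lemma expresses, in our setting, the classical linearity of the fibers of the Gauss map [2].

**Lemma 1.**

*(i) $T=\{D\Sigma:D\in\mathcal D\}$ and $\Lambda=\{M\in T: DM\in T\text{ for all }D\in\mathcal D\}$. A sum $\sum_j a_j\circ z_j$ with $z_j\in W_j$ lies in $\Lambda$ if and only if every $z_j\in K_j$.*

*(ii) $D\in\mathcal N$ if and only if every $Da_j\in K_j$.*

*(iii) If $v,w\in K_j$, then $v\circ w\in\Lambda$.*

*(iv) Every $D\in\mathcal N$ preserves each $K_j$ and preserves $\Lambda$.*

*Proof.* The identity $D\Sigma=\sum_j a_j\circ Da_j$ gives the formula for $T$. For $z_j\in W_j$,
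$$D\Big(\sum_j a_j\circ z_j\Big)\equiv\sum_j Da_j\circ z_j \pmod T .$$
The right side lies in $T$ for all $D$ exactly when every $z_j\in K_j$, which proves (i). It lies in $T$ for all $(z_j)$ exactly when every $Da_j\in K_j$, which proves (ii).

For $v,w\in K_j$, both $v\circ w$ and $D(v\circ w)=Dv\circ w+v\circ Dw$ lie in $T$. So (iii) follows from (i).

Let $D\in\mathcal N$, $v\in K_j$ and $w\in W_j$. Then $Dv\circ w=D(v\circ w)-v\circ Dw\in T$, so $Dv\in K_j$. Finally, $D(a_j\circ v)=Da_j\circ v+a_j\circ Dv\in\Lambda$ by (iii). ∎

By Lemma 1, the spaces $\mathcal D/\mathcal N$, $\bigoplus_j W_j/K_j$ and $T/\Lambda$ all have dimension $\sum_j d_j$. Each $M\in\Lambda$ defines a linear map
$$C_M:\mathcal D/\mathcal N\to T/\Lambda,\qquad D\mapsto DM .$$
This map depends linearly on $M$, because $D(cM)\equiv c\,DM\pmod\Lambda$. The map $C_\Sigma$ is bijective by (i) and (ii). Define
$$F(M)=\det(C_\Sigma^{-1}C_M),\qquad g(v_1,\dots,v_n)=F\Big(\sum_j v_j^2\Big)\quad(v_j\in K_j).$$
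Both are polynomials, and $F(\Sigma)=1$. The determinant on a zero-dimensional space is taken to be $1$.

**Lemma 2.**

*(i) $F(\sum_j\lambda_jv_j^2)=g(v_1,\dots,v_n)\prod_j\lambda_j^{d_j}$ for all $v_j\in K_j$ and all scalars $\lambda_j$.*

*(ii) If $v\in K_j$, then $F(\Sigma-sv^2)$ has degree at most $d_j$ in $s$.*

*(iii) Suppose $a_k\in K_j$ with $k\ne j$. Then $S_k\subseteq S_j$ and $K_k\subseteq K_j$. Moreover, when $v_k=a_k$, adding a multiple of $a_k$ to $v_j$ does not change $g$.*

*Proof.* By Lemma 1, the following maps are well defined:
$$R_v:\mathcal D/\mathcal N\to\bigoplus_j W_j/K_j,\quad D\mapsto(Dv_j)_j,$$
$$P_v:\bigoplus_j W_j/K_j\to T/\Lambda,\quad (w_j)_j\mapsto\sum_j v_j\circ w_j .$$
For $M=\sum_j\lambda_jv_j^2$ we have $DM\equiv\sum_j\lambda_j\,v_j\circ Dv_j\pmod\Lambda$. Thus
$$C_M=P_v\operatorname{diag}(\lambda_1I_{d_1},\dots,\lambda_nI_{d_n})\,R_v .$$
Taking determinants proves (i). The same formula gives $\operatorname{rank}C_{v^2}\le d_j$ for $v\in K_j$, which proves (ii).

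For (iii), the inclusion $S_k\subseteq S_j$ holds because $a_k\in W_j$. Given $y\in K_k$, choose $D$ with $Da_k=y$ and $Da_l=0$ for $l\neq k$. Then $D\in\mathcal N$, so $y\in DK_j\subseteq K_j$. Hence $K_k\subseteq K_j$.

Next let $x\in W_j$, and write $a_k\circ x=\sum_l a_l\circ z_l$ with $z_l\in W_l$. Fix $l\ne k$ and $y\in W_l$. Apply the derivation that sends $a_l$ to $y$ and the other columns to zero. This gives $y\circ z_l\equiv a_k\circ Dx\equiv0\pmod T$. Hence $z_l\in K_l$ for all $l\ne k$, and so
$$a_k\circ W_j\subseteq a_k\circ W_k+\Lambda. \tag{3}$$

Now let $v_k=a_k$ and replace $v_j$ by $v_j+ta_k$. Block row $j$ of $R_v$ changes by $t$ times block row $k$, followed by the natural map $W_k/K_k\to W_j/K_j$. By (3), block column $j$ of $P_v$ changes by a map whose image lies in the image of block column $k$. Neither operation changes a determinant, so $g$ is unchanged. ∎

**Remark 1 (Independence of the Factor).** This appendix used only that $A$ is free. By Lemma 1(i), the objects $T$, $\Lambda$, $\mathcal N$ and $F$ are determined by $\Sigma$ and $\mathbb F$, so they are the same for every free factor. Applying Lemmas 1(iii) and 2(i) to such a factor shows that each of its columns $b$ satisfies
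$$b^2\in\Lambda,\qquad F(\Sigma-sb^2)=(1-s)^d\ \text{ for some integer }d\ge0 .$$

## B Proofs of Useful Lemmas

Call $A$ *regular* if the map $X\mapsto AX^\top+XA^\top$ is injective on $L$. The next lemma is a field-theoretic form of the dimension comparison used in [4, 9, 15].

**Lemma 3.** *If $A$ is regular, then $\mathbb Q(\Sigma)$ has transcendence degree $\|A\|_0$. Every factor $B$ with $\|B\|_0\le\|A\|_0$ is then free and has $\|B\|_0=\|A\|_0$.*

*Proof.* By regularity, no nonzero derivation of $\mathbb F$ annihilates $\Sigma$. Hence $\mathbb F$ is algebraic over $\mathbb Q(\Sigma)$, which gives the first claim. The field $\mathbb Q(B)$ contains $\mathbb Q(\Sigma)$ and is generated by $\|B\|_0\le\|A\|_0$ real numbers. So equality holds, and these numbers are algebraically independent. They are also algebraic over $\mathbb Q(\Sigma)$, so they lie in $\mathbb F$. ∎

Every $K_j$ lies in the column space of $A$. Indeed, if $v\in K_j$ and $\omega^\top A=0$, then $v^2\in T$ gives $(\omega^\top v)^2=0$.

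**For the rest of Appendices B and C, we use $a_1,\dots,a_n$ as coordinates on this column space.** Thus the $a_j$ are orthonormal, $\Sigma=I$, and $\Lambda$ is a space of real symmetric $n\times n$ matrices. Supports still refer to the original coordinates. Put
$$H_k=\operatorname{span}(a_k,\dots,a_n),\qquad K_j^k=K_j\cap H_k,$$
and let $\Lambda_k$ consist of the matrices in $\Lambda$ whose first $k-1$ rows vanish. Say that *the first $k-1$ columns peel* if $K_l\cap H_{l+1}=\{0\}$ for all $l<k$. Under Assumption 2, we order the columns so that all of them peel.

**Lemma 4.** *Suppose that the first $k-1$ columns peel, where $1\le k\le n+1$. Let $z_1,\dots,z_n\in H_1$, with $z_l\in K_l$ for $l<k$. If the first $k-1$ rows of $\sum_j a_j\circ z_j$ vanish, then $z_l=0$ for $l<k$, and every $z_j$ lies in $H_k$.*

*Proof.* The $(l,j)$ entry of the sum is $\langle z_j,a_l\rangle+\langle z_l,a_j\rangle$. Suppose inductively that all $z_j\in H_l$, where $l<k$. The $(l,l)$ entry gives $z_l\in K_l\cap H_{l+1}$, so $z_l=0$. The rest of row $l$ then gives $z_j\in H_{l+1}$ for all $j$. ∎

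We record two consequences.

First, *Assumption 2 implies regularity.* If $\sum_j a_j\circ z_j=0$ with $z_j\in W_j$, then $z_j\in K_j$ by Lemma 1(i). Lemma 4 with $k=n+1$ gives $z_j=0$.

Second, suppose that $A$ is regular and the first $k-1$ columns peel. Then $\Lambda_k=\bigoplus_{j\ge k}a_j\circ K_j^k$. By Lemma 1(iii), there is a map
$$\Phi_k:\prod_{j\ge k}K_j^k\to\Lambda_k,\qquad (v_j)_{j\ge k}\mapsto\sum_{j\ge k}v_j^2, \tag{4}$$
and *its differential at $(a_k,\dots,a_n)$ is bijective.*

For a unit vector $v$ with $v^2\in\Lambda$, define the polynomial $f_v(s)=F(I-sv^2)$.

**Lemma 5.** *Suppose Assumption 2 holds. Let $v\in H_k$ be a unit vector with $v^2\in\Lambda$, and put $c=\langle v,a_k\rangle$. There are real rational functions $\lambda_j(s)$ and $K_j^k$-valued rational functions $u_j(s)$, for $j>k$, such that*
$$I-sv^2=\sum_{l<k}a_l^2+\lambda_k\,a_k^2+\sum_{j>k}\lambda_j\,u_j^2,\qquad \lambda_k(s)=\frac{1-s}{1-s(1-c^2)}. \tag{5}$$
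*Consequently,*
$$f_v(s)=g(a_1,\dots,a_k,u_{k+1},\dots,u_n)\prod_{j\ge k}\lambda_j^{d_j}. \tag{6}$$

*Proof.* Let $M_s$ be the restriction of $I-sv^2$ to $H_k$. Apply the inverse function theorem to (4). For small $s$ it gives $M_s=\sum_{j\ge k}v_j(s)^2$, where $v_j(s)\in K_j^k$ is continuous and $v_j(0)=a_j$. These vectors form a basis of $H_k$, so they are orthonormal for the form $M_s^{-1}$.

Put $u_j=v_j/\langle v_j,a_j\rangle$. Then $u_j$ solves the linear system
$$u\in K_j^k,\qquad \langle u,a_j\rangle=1,\qquad u_l^\top M_s^{-1}u=0\quad(k\le l<j).$$
At $s=0$ the homogeneous system has solution space $K_j\cap H_{j+1}=\{0\}$. The solution is therefore unique for small $s$. By Cramer's rule and induction on $j$, each $u_j$ is rational in $s$, and $u_k=a_k$.

We have $v_j^2=\lambda_ju_j^2$ with $\lambda_j=1/(u_j^\top M_s^{-1}u_j)$. The formula for $\lambda_k$ follows from $M_s^{-1}=I+\frac{s}{1-s}v^2$. Thus (5) holds for small $s$, and hence as an identity of rational functions. Lemma 2(i) gives (6). ∎

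## C Proof of Theorem 1

### C.1 Identifiability Given the Support

*Proof of Proposition 1.* Suppose Assumption 2 holds, and let $B\in L$ be a factor. By Lemma 3, $B$ is free and has support exactly $\xi$. By Remark 1 it has the same space $T$, so its columns satisfy $b_j\in K_j$. In our coordinates they are orthonormal. If $b_l=\pm a_l$ for all $l<j$, then $b_j\in K_j\cap H_j=\mathbb Ra_j$. By induction, $b_j=\pm a_j$ for every $j$.

Conversely, suppose that $A$ is identifiable given its support. The map $X\mapsto XX^\top$ on $L$ has maximal rank at the generic point $A$, and hence constant rank nearby. Its fiber through $A$ is finite, so $A$ is regular.

Peel columns for as long as possible. If Assumption 2 fails, we reach an ordering and an index $k\le n$ such that the first $k-1$ columns peel and $\dim K_j^k\ge2$ for every $j\ge k$.

We use the mod-two degree, as in [10]. For a proper smooth map between boundaryless manifolds of equal dimension, with connected target, the number of preimages has the same parity at all regular values.

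The domain and target of $\Phi_k$ have equal dimension. The map is proper, since $\operatorname{tr}\Phi_k(v)=\sum_j|v_j|^2$. Let $Z$ be the set of tuples in which some $v_j$ is zero. Then $\Phi_k(Z)$ is a closed semialgebraic set of codimension at least two, so $U=\Lambda_k\setminus\Phi_k(Z)$ is open and connected. Sign changes of the $v_j$ act freely on $\Phi_k^{-1}(U)$. The quotient is therefore a manifold, and it maps properly to $U$.

Let $I_k=\sum_{j\ge k}a_j^2$. Both $I_k$ and $-I_k$ lie in $U$, because every matrix in $\Phi_k(Z)$ is singular on $H_k$. The matrix $-I_k$ has no preimage, so the parity is even. If $(a_k,\dots,a_n)$ were the only preimage of $I_k$ up to signs, then $I_k$ would be a regular value with exactly one preimage in the quotient. So there is another preimage $(v_k,\dots,v_n)$.

The matrix $[a_1|\cdots|a_{k-1}|v_k|\cdots|v_n]$ is then a factor in $L$ that differs from $A$ by more than signs. This is a contradiction. ∎

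### C.2 Recognizing the Columns

**Lemma 6.** *Suppose Assumptions 1 and 2 hold. Let $v$ be a unit vector with $v^2\in\Lambda$. If $f_v$ has no zero in $(1,\infty)$, then $v=\pm a_k$ for some $k$.*

*Proof.* Suppose not. Choose a counterexample $v$ for which the index $k$ of the first nonzero coordinate is as large as possible. Then $v\in H_k$, and $c=\langle v,a_k\rangle$ satisfies $0<c^2<1$. Take the decomposition (5). The function $\lambda_k$ has a simple pole at
$$s_*=1/(1-c^2)>1 .$$
We will find $j$ such that the pair $S_j,S_k$ violates Assumption 1. Statements about values of rational functions exclude their finitely many poles.

**Step 1: there is $j>k$ with $a_k\in K_j$ and $d_j\le d_k$.**

Let a bar denote orthogonal projection onto $H_{k+1}$. Projecting (5) gives
$$\sum_{l>k}\lambda_l\,\bar u_l^2=I_{H_{k+1}}-s\bar v^2 .$$
For $0\le s<s_*$ the right side is positive definite on $H_{k+1}$. The left side has exactly $\dim H_{k+1}$ terms. So the $\bar u_l$ form a basis and every $\lambda_l$ is positive. Taking traces gives $\lambda_l|\bar u_l|^2\le n$.

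Multiply each $u_l$ by a power of $s-s_*$ so that $\bar u_l$ is finite and nonzero at $s_*$, and divide $\lambda_l$ by the square of that power. Equations (5) and (6) still hold. By the trace bound, no $\lambda_l$ with $l>k$ has a pole at $s_*$.

The $(k,k)$ entry of (5) reads
$$\sum_{l>k}\lambda_l\langle u_l,a_k\rangle^2=1-sc^2-\lambda_k .$$
The right side has a simple pole at $s_*$. The terms on the left are nonnegative just below $s_*$, so their poles cannot cancel. Hence, for some $j>k$, the term $\lambda_j\langle u_j,a_k\rangle^2$ has a pole of order exactly one.

The order of $\lambda_j$ at $s_*$ is therefore odd. Since $\lambda_j$ has no pole there, $\lambda_j(s_*)=0$. Also, $\langle u_j,a_k\rangle$ must have a pole. Since $\bar u_j$ stays bounded, $u_j/\langle u_j,a_k\rangle\to a_k$ as $s\to s_*$. Thus $a_k\in K_j$.

Next, the factor $g(a_1,\dots,a_k,u_{k+1},\dots,u_n)$ in (6) has no pole at $s_*$. To see this, consider each $l>k$.

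- If $a_k\in K_l$, Lemma 2(iii) lets us replace $u_l$ by $\bar u_l$, which has no pole.
- If $a_k\notin K_l$, the projection is injective on $K_l^k$. Then $u_l$ is a fixed linear function of $\bar u_l$ and has no pole.

By (6), the order of $f_v$ at $s_*$ is therefore at least $d_j-d_k$. Since $f_v(s_*)\ne0$, we obtain $d_j\le d_k$.

**Step 2: $\dim K_j^{k+1}\le1$.**

Let $w\in K_j^k$ be a unit vector with $\langle w,a_k\rangle\ne0$. We have $w^2\in\Lambda$, so we may take the decomposition (5) for $w$ in place of $v$. For $0\le s<1$ the matrix $I-sw^2$ is positive definite. As before, all $\lambda_l$ are positive and the vectors $\sqrt{\lambda_l}\,u_l$ are bounded. By Lemma 2(i),
$$f_w(s)=\lambda_k^{d_k}\,g\big(a_1,\dots,a_k,\sqrt{\lambda_{k+1}}\,u_{k+1},\dots,\sqrt{\lambda_n}\,u_n\big)=O\big((1-s)^{d_k}\big)\quad\text{as }s\uparrow1 .$$
By Lemma 2(ii), $f_w$ has degree at most $d_j\le d_k$. Also $f_w(0)=1$. Hence $f_w(s)=(1-s)^{d_k}$.

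Because $a_k\in K_j^k$, such vectors $w$ are dense in the unit sphere of $K_j^k$. By continuity, $f_w(s)=(1-s)^{d_k}$ also for every unit vector $w\in K_j^{k+1}$. By the maximality of $k$, each of these vectors is one of $\pm a_1,\dots,\pm a_n$. A subspace with finitely many unit vectors has dimension at most one.

**Step 3: $K_j=K_k+K_j^{k+1}$.**

Lemma 2(iii) gives $K_k\subseteq K_j$. Let $w\in K_j$. By Lemma 1(iii), $a_k\circ w=\sum_l a_l\circ z_l$ with $z_l\in K_l$. Thus
$$a_k\circ(z_k-w)+\sum_{l\ne k}a_l\circ z_l=0 .$$
Lemma 4 gives $z_k-w\in H_k$, and the $(k,k)$ entry then gives $z_k-w\in H_{k+1}$. Since $z_k\in K_k\subseteq K_j$, we have $w-z_k\in K_j^{k+1}$, as required.

Finally, $S_k\subseteq S_j$ by Lemma 2(iii), and the three steps give
$$|S_j|-|S_k|=(d_j-d_k)+(\dim K_j-\dim K_k)\le 0+1 .$$
This contradicts Assumption 1. ∎

### C.3 Completing the Proof

**(a) implies (b).** Necessity of Assumption 1 is the rotation argument of [15, Proposition 1], which we recall. If the assumption fails, then $S_k\subseteq S_j$ and $|S_j|\le|S_k|+1$ for some $j\ne k$. Choose $i\in S_k$, and rotate these two columns so that one of them vanishes in row $i$. The new columns have at most $2|S_j|-1\le|S_j|+|S_k|$ nonzero entries in total. Both original entries in row $i$ are nonzero, so neither new column is parallel to a column of $A$. This contradicts (a).

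Now let $B\in L$ be a factor. By (a), $B\sim A$. Hence $\|B\|_0=\|A\|_0$, and $B$ has support exactly $\xi$. The sets $S_j$ are distinct, so the permutation is trivial.

**(b) implies (c).** This is Proposition 1.

**(c) implies (a).** Let $B$ be a factor with $\|B\|_0\le\|A\|_0$. Assumption 2 implies regularity, so $B$ is free by Lemma 3.

Let $b$ be a column of $B$. Since $\Sigma-b^2$ is positive semidefinite, $b$ lies in the column space of $A$, and $0<|b|\le1$ in our coordinates. Put $v=b/|b|$. By Remark 1, $v^2\in\Lambda$ and
$$f_v(s)=(1-s/|b|^2)^d .$$
This polynomial has no zero in $(1,\infty)$. By Lemma 6, $b$ is a multiple of a column of $A$.

Since $B$ has rank $n$, every column of $A$ occurs in this way. Since $\|B\|_0\le\|A\|_0$, each occurs exactly once. The equation $BB^\top=\Sigma$ then forces the multipliers to be $\pm1$. Thus $B\sim A$. ∎

## D Proofs of Other Results

We return to the original coordinates.

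### D.1 Proof of Corollary 1

Permute rows and columns so that $A$ is lower triangular. Let $B$ be a factor with support $\eta$ and $\|B\|_0\le\|A\|_0$. Choose generic matrices $A'$ and $B'$ with supports $\xi$ and $\eta$. Both have rank $n$. Let $\mathcal I_\xi$ and $\mathcal I_\eta$ be the prime ideals of rational polynomials vanishing at $A'A'^\top$ and at $B'B'^\top$. These are the equality constraints of the two supports, so faithfulness gives $\mathcal I_\eta\subseteq\mathcal I_\xi$.

By uniqueness of the Cholesky factor, $A'$ is identifiable given its support, and hence regular. By Lemma 3, $\mathcal I_\xi$ has dimension $\|A\|_0$. The ideal $\mathcal I_\eta$ has dimension at most $\|B\|_0$. Therefore $\mathcal I_\eta=\mathcal I_\xi$.

Let $A''$ be the Cholesky factor of $B'B'^\top$. For $i\ge j$, the $(i,j)$ entry of a Cholesky factor vanishes exactly when the covariance minor with rows $1,\dots,j-1,i$ and columns $1,\dots,j$ vanishes. Equality of the ideals thus shows that $A''$ has support $\xi$. It is generic, because $\mathbb Q(A''A''^\top)$ has transcendence degree $\|A\|_0$.

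The matrix $A''$ satisfies condition (b) of Theorem 1, so $B'\sim A''$. Hence $\eta$ is a column permutation of $\xi$. Uniqueness of the Cholesky factor of $\Sigma$ now gives $B\sim A$. ∎

### D.2 Proof of Theorem 3

System (2) has at most $n+m^2n\le2m^2n$ unknowns. Its coefficients are integer linear forms in $A_0$. If it has full column rank at some $A_0$, then it has full column rank at the generic matrix $A$. This implies $K_j\cap\operatorname{span}(a_l:l\in J)=\{0\}$. An accepting run therefore supplies an order as in Assumption 2.

Conversely, take an order as in Assumption 2. At $A_0=A$ and $J=\{j+1,\dots,n\}$, system (2) forces $Aq=0$, and so $q=0$. Regularity then forces every $X_i=0$. For each $j$, choose a maximal minor that is nonzero at $A$. The product of these minors is a nonzero polynomial of degree at most $2m^2n^2$. By the Schwartz–Zippel lemma, it vanishes at the random $A_0$ with probability at most $2m^2n^2/r$.

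Suppose it does not vanish. Removability against $J$ implies removability against every subset of $J$. So at each stage the smallest remaining index is removable, whatever the earlier choices were, and the algorithm accepts. ∎

### D.3 Proof of Theorem 2

We run Algorithm 1 at $A_0=I$, the evaluation point used for dimension computations in [3, 15]. Since $G$ is oriented, the map $X\mapsto X+X^\top$ is injective on $L$. Every matrix in its image vanishes at the nonadjacent pairs.

Let $q$ be part of a solution of (2), and suppose $q_l\ne0$. Then $l\in J$ and $l\to j$. For $i\in S_j\setminus\{l\}$, the $(l,i)$ entry of $q\circ e_i$ is $q_l$, so $l$ and $i$ are adjacent. Thus $l\to j$ belongs to no v-structure.

By hypothesis, the edges that belong to no v-structure form an acyclic graph. In any nonempty set $R$, a vertex $j$ receiving no such edge from $R$ is removable against $R\setminus\{j\}$. So the algorithm accepts, and Assumption 2 holds by Theorem 3.

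A covered edge violates Assumption 1. Conversely, suppose $S_l\subseteq S_j$ and $|S_j\setminus S_l|\le1$ with $l\ne j$. Then $l\to j$, and $j\notin S_l$ because $G$ is oriented. So this edge is covered. Theorem 1 completes the proof. ∎

### D.4 Proof of Corollary 2

In a uniformly random oriented graph, each pair of vertices independently takes one of three states. Given an edge $l\to j$, a third vertex $i$ completes a v-structure $l\to j\leftarrow i$ with probability $1/9$, independently over $i$. With probability at least $1-n^2(8/9)^{n-2}$, every edge therefore lies in a v-structure. No such edge is covered, so Theorem 2 applies.

For the second claim, at most $n!\,2^{n(n-1)/2}$ of the $3^{n(n-1)/2}$ oriented graphs are acyclic. ∎

### D.5 Proof of Corollary 3

This is the usual penalized-likelihood argument (compare [12, 15]). Put
$$\Delta(M)=\log\det M+\operatorname{tr}(M^{-1}\bar\Sigma)-\log\det\bar\Sigma-n\ \ge0 .$$
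Since $\bar\Sigma-\Sigma=O_P(N^{-1/2})$, we have $N\Delta(\Sigma)=O_P(1)$. Comparing the objective at $\hat A$ and at $A$ gives
$$N\Delta(\hat A\hat A^\top)+\|\hat A\|_0\log N\le O_P(1)+\|A\|_0\log N .$$
Hence $\hat A\hat A^\top\to\Sigma$ in probability, and $\|\hat A\|_0\le\|A\|_0$ with probability tending to one.

Any sequence of square matrices $B_N$ with $B_NB_N^\top\to\Sigma$ and $\|B_N\|_0\le\|A\|_0$ is bounded. Its limit points are factors with at most $\|A\|_0$ nonzero entries. By Theorem 1, they are signed column permutations of $A$. This proves convergence.

A matrix close enough to $A$ is nonzero wherever $A$ is. If it also has at most $\|A\|_0$ nonzero entries, it has exactly the support of $A$. ∎
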